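\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\def\R{\mathbb R}
\def\Pr{\mathrm{Pr}}
\def\E{\mathcal E}
\def\C{\mathcal C}
\def\Norm{\mathcal N}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the regret bound for\\ Bayesian gap-based exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of finding a nearly optimal arm among $K$ correlated
Gaussian arms with a budget of $T$ pulls. Hoffman, Shahriari and de Freitas
bound the error probability of their BayesGap algorithm by $KTe^{-\beta^2/2}$.
The core of their proof consists of an ordering lemma, a corollary and an
analysis of six cases. We replace all three by one observation: the two numbers
that define the gap of the pulled arm lie in a single explicit interval. Every
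constant is preserved. The printed theorem depends on two provisos, one about
unpulled arms and one about the coverage of the posterior intervals. We state
both, show that the claim is false without either, and weaken the first so that
it holds automatically for stationary kernels.
\end{abstract}

\section{Introduction}

We study how reliably a learner can select a nearly best option from a finite
list after a fixed number of noisy evaluations. When the options are correlated,
as the hyperparameter settings of a learning method usually are, each evaluation
is informative about many of them. The BayesGap algorithm of \citet{hoffman}
captures this with a Gaussian linear model. Their Theorem~1 says that it returns
an $\epsilon$-best arm with probability at least $1-KTe^{-\beta^2/2}$, where the
exploration constant $\beta$ is determined by the budget, the prior and the
hardness of the problem.

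The main difficulty in proving this is to show that an arm with a large gap is
pulled only while its confidence interval is wide. In each round the algorithm
chooses between two candidates. The original proof asks which one was pulled,
and whether the best arm is the first candidate, the second, or neither.

In this note we show that neither question is needed. Let $s$ be the larger of
the candidates' confidence diameters and $B$ the algorithm's current bound on
its regret. There is an interval of length $2s-B$ that contains the means of
both candidates and has no mean above it. The gap of either candidate is
therefore at most $2s-B$. One use of Cauchy--Schwarz and a sum over the arms
complete the argument.

The statement itself needs some care. Read with no provisos it is false, as two
small examples in Section~\ref{sec:examples} show. The original argument assumes
that every arm gets pulled, and that each posterior interval covers its mean
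with probability $1-e^{-\beta^2/2}$. We prove the bound under a weaker form of
the first assumption, and we prove the second in the Bayesian model for every
constant $\beta$.

\section{Related work}

BayesGap and its analysis descend from the UGapE algorithm of \citet{gabillon}.
We keep their overall plan, which is to suppose that the recommendation is bad,
examine the last pull of each arm, and contradict the budget. The inequalities
of our Lemma~\ref{lem:window} are also theirs, and only the proof is new. The
bound on the posterior variance is that of \citet{hoffman}, who derive it from
the Sherman--Morrison formula. Obtaining coverage by conditioning on the history
follows \citet{srinivas}, and our derivation of the Gaussian tail bound is
folklore.

Similar relations between gaps and diameters appear in the fixed-confidence
literature. Analyses of LUCB compare the intervals with a threshold between the
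two best means \citep{kalyanakrishnan,huang}. \citet{xu} and \citet{reda} treat
linear bandits, with $(\Delta_k+\epsilon)/3$ in place of the
$(\Delta_k+\epsilon)/2$ needed here. \citet{kaufmann} and \citet{jonsson} use
the UGapE rule for planning. The closest argument to ours that we know is in
Appendix~D.1 of \citet{jonsson}. They first control the endpoints of the two
candidate intervals by the selected diameter, arguing by contradiction, and then
deduce bounds on the gaps. Lemma~\ref{lem:window} can be seen as a direct form
of that approach, in which one interval handles optimal and suboptimal arms
together and gives the exact quantity $2s-B$.

The BayesGap bound has been read in two ways. \citet{azizi} quote it for a
parameter drawn from the prior, while \citet{nguyen}, like the original authors,
regard it as frequentist. We treat both readings below.

\section{Problem formulation}

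There are $K\geq2$ arms with unknown means $\mu_1,\dots,\mu_K$. In rounds
$t=1,\dots,T$ the learner pulls an arm $a_t$ and sees a reward $y_t$, and
afterwards it recommends an arm $\Omega_T$. We write $N_k(t)$ for the number of
pulls of arm $k$ in the first $t$ rounds, and $R_k=\max_i\mu_i-\mu_k$ for its
regret. For a tolerance $\epsilon>0$, an error is the event
$R_{\Omega_T}>\epsilon$. The gaps and the hardness are
\[
  \Delta_k=\Big|\max_{i\neq k}\mu_i-\mu_k\Big|,\qquad
  H_{k\epsilon}=\max\big(\tfrac12(\Delta_k+\epsilon),\epsilon\big),\qquad
  H_\epsilon=\sum_k H_{k\epsilon}^{-2}.
\]
The best arm need not be unique.

\section{Bayesian bandits}

Arm $k$ has a known nonzero feature vector $x_k\in\R^d$ and mean
$\mu_k=x_k^T\theta$. A reward is the mean of the pulled arm plus independent
$\Norm(0,\sigma^2)$ noise, and the prior is $\theta\sim\Norm(0,\eta^2I)$. If
each action is a function of the earlier observations, then the conditional law
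of $\theta$ at the start of round $t$ is $\Norm(\hat\theta_t,\hat\Sigma_t)$,
where
\begin{equation}
  \hat\Sigma_t^{-1}=\eta^{-2}I+\sigma^{-2}\sum_i N_i(t-1)\,x_ix_i^T,\qquad
  \hat\theta_t=\sigma^{-2}\hat\Sigma_t\sum_{n<t}y_nx_{a_n}.
  \label{eq:posterior}
\end{equation}
The conditional law of $\mu_k$ is then normal, with mean
$\hat\mu_{kt}=x_k^T\hat\theta_t$ and variance
$\hat\sigma_{kt}^2=x_k^T\hat\Sigma_tx_k$.

It is convenient to work with precisions. Let $p_k=1/(\eta^2\|x_k\|^2)$ be the
prior precision of $\mu_k$, and let $p_*=\min_kp_k$. With
$\kappa=\sum_k\|x_k\|^{-2}$ we have $\sum_kp_k=\kappa/\eta^2$.

\section{Bayesian gap-based exploration}
\label{sec:gap}

Given $\beta>0$, BayesGap attaches to arm $k$ the interval with endpoints
$L_k(t)=\hat\mu_{kt}-\beta\hat\sigma_{kt}$ and
$U_k(t)=\hat\mu_{kt}+\beta\hat\sigma_{kt}$, whose diameter is
$s_k(t)=2\beta\hat\sigma_{kt}$. It computes the indices
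$B_k(t)=\max_{i\neq k}U_i(t)-L_k(t)$ and the two candidates\footnote{The
pseudocode of \citet{hoffman} has a minimum in the definition of $j(t)$. We
follow their text and proofs, which use the maximum.}
\[
  J(t)=\argmin_k B_k(t),\qquad j(t)=\argmax_{k\neq J(t)}U_k(t),
\]
and it pulls the candidate with the larger diameter. Writing
$B(t)=B_{J(t)}(t)$, it finally recommends $\Omega_T=J(\tau)$, where $\tau\leq T$
minimizes $B(t)$. Ties are broken by any fixed rule. We let
\[
  \E=\{L_k(t)\leq\mu_k\leq U_k(t)\text{ for all }k\leq K,\ t\leq T\}.
\]

Next, let $\C$ be the event that the following two conditions hold:
\begin{gather}
  \beta^2\leq\big((T-K)/\sigma^2+\kappa/\eta^2\big)\big/(4H_\epsilon),
  \label{eq:beta}\\
  \text{every arm with }p_k>p_*+\sigma^{-2}\text{ is pulled at least once.}
  \label{eq:pulled}
\end{gather}
Both are implied by the hypotheses of \citet{hoffman}. They define $\beta$ by
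equality in \eqref{eq:beta}, and they note after their proof that all arms are
assumed to be pulled.

\begin{theorem}
\label{thm:main}
Let $\epsilon>0$, and run BayesGap for $T$ rounds with $\beta>0$.
\begin{enumerate}
\item[(a)] On $\C\cap\E$ we have $R_{\Omega_T}\leq\epsilon$. This holds however
$\beta$ was chosen, even if it was computed from the true $H_\epsilon$.
\item[(b)] Suppose that each of the $KT$ intervals contains its mean with
probability at least $1-e^{-\beta^2/2}$. Then
$\Pr(\C\cap\{R_{\Omega_T}>\epsilon\})\leq KTe^{-\beta^2/2}$. In particular, if
\eqref{eq:beta} and \eqref{eq:pulled} hold almost surely, then
\begin{equation}
  \Pr(R_{\Omega_T}\leq\epsilon)\geq1-KTe^{-\beta^2/2}.
  \label{eq:main}
\end{equation}
\item[(c)] The supposition in (b) is true when $\theta$ is drawn from the prior
and $\beta$ is a constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\E$ and \eqref{eq:pulled} hold and that $R_{\Omega_T}>\epsilon$.
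We will show that every arm satisfies
\begin{equation}
  \frac{4\beta^2}{H_{k\epsilon}^2}>p_k+\frac{N_k(T)-1}{\sigma^2}.
  \label{eq:arm}
\end{equation}
Summing over $k$ gives $4\beta^2H_\epsilon>\kappa/\eta^2+(T-K)/\sigma^2$, which
contradicts \eqref{eq:beta} and proves (a).

Since $\Omega_T$ is not a best arm, $\E$ and the choice of $\tau$ give
\[
  \epsilon<\max_{i\neq\Omega_T}\mu_i-\mu_{\Omega_T}\leq B(\tau)\leq B(t)
  \qquad\text{for all }t\leq T.
\]
Let arm $k$ be pulled for the last time in round $t$. By Lemma~\ref{lem:window}
(Appendix~\ref{app:lemmas}) we have $s_k(t)\geq B(t)$ and
$2s_k(t)\geq\Delta_k+B(t)$. Hence $s_k(t)>H_{k\epsilon}$, that is,
$4\beta^2/H_{k\epsilon}^2>1/v$ with $v=\hat\sigma_{kt}^2$. Put
$u=\hat\Sigma_tx_k$, so that $v=x_k^Tu\leq\|x_k\|\|u\|$. By
\eqref{eq:posterior},
\[
  v=u^T\hat\Sigma_t^{-1}u
  \geq\frac{\|u\|^2}{\eta^2}+\frac{N_k(t-1)\,(x_k^Tu)^2}{\sigma^2}
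  \geq v^2\Big(p_k+\frac{N_k(T)-1}{\sigma^2}\Big),
\]
and dividing by $v^2$ gives \eqref{eq:arm}.

If arm $k$ is never pulled, we use $\E$ in round $1$. It places all the means in
a common interval, centred at $0$, of length $w=2\beta/\sqrt{p_*}$. Thus
$\Delta_k\leq w$ and $\epsilon<R_{\Omega_T}\leq w$, so $H_{k\epsilon}<w$. With
\eqref{eq:pulled} this gives $4\beta^2/H_{k\epsilon}^2>p_*\geq p_k-\sigma^{-2}$,
which is \eqref{eq:arm}.

Part (b) follows from (a) by a union bound. For (c), a constant $\beta$ makes
each action a function of the earlier observations. Given those observations,
$(\mu_k-\hat\mu_{kt})/\hat\sigma_{kt}$ is standard normal, and
Lemma~\ref{lem:tail} applies.
\end{proof}

Condition \eqref{eq:pulled} is vacuous whenever the prior precisions differ by
at most $\sigma^{-2}$. This is so for every stationary kernel, and for every
prior that gives each mean a variance of at least $\sigma^2$. In these settings
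no arm has to be pulled, and $T<K$ is allowed. If, in addition, $\beta$ is
computed from a sure upper bound on $H_\epsilon$, such as $K/\epsilon^2$, then
\eqref{eq:main} holds under the prior with no further assumption.

The appendix of \citet{hoffman} mentions an initialization phase that is absent
from their pseudocode. If the first $K$ rounds are forced pulls, one per arm,
the proof above works with $p_*$ in place of $p_k$ in \eqref{eq:arm}: an arm
that is not pulled again has $N_k(T)=1$ and is covered by the argument from
round $1$. This replaces $\kappa$ by $K/\max_k\|x_k\|^2$, which is no change for
stationary kernels. Section~\ref{sec:unpulled} shows that $\kappa$ cannot be
kept for this variant in general.

\textbf{Comparison with the original proof.} Lemma~\ref{lem:window} has no case
analysis, and it does the work of the ordering lemma (two cases), its corollary
(two cases) and the gap lemma (six cases) of \citet{hoffman}. Cauchy--Schwarz
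replaces both the monotonicity of matrix inversion and the Sherman--Morrison
formula. Finally, \eqref{eq:arm} is linear in the number of pulls and can be
summed as it stands, so the bounding functions $g_k$, their inverses and the
intermediate theorem about them are not needed.

\section{Examples}
\label{sec:examples}

We now show that neither proviso can simply be deleted. Take $K=T=2$,
$\eta=\epsilon=1$, $x_1=(1,0)^T$ and $x_2=(0,\delta)^T$ with $0<\delta\leq1$,
and break ties in favour of arm $1$. Arm $1$ is pulled first. With two arms,
$J(t)$ is the arm of larger posterior mean and
\[
  B(t)=\beta(\hat\sigma_{1t}+\hat\sigma_{2t})-|\hat\mu_{1t}-\hat\mu_{2t}|,
\]
so $B(2)<B(1)$. For every $\beta>0$, therefore, the algorithm recommends arm $1$
if $y_1>0$ and arm $2$ if $y_1<0$.

\subsection{Coverage on a fixed instance}
\label{sec:fixed}

Let $\delta=1$, so that both arms are pulled, and fix any $\theta$ with
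$|\mu_1-\mu_2|=11$. Then $H_\epsilon=1/18$, and equality in \eqref{eq:beta}
gives $\beta^2=9$ for every $\sigma$. The bound \eqref{eq:main} would limit the
error probability to $4e^{-9/2}<0.05$, yet that probability tends to $1/2$ as
$\sigma\to\infty$. By bounded convergence, the same happens under the prior
conditioned on $H_\epsilon=1/18$. So without the coverage assumption,
\eqref{eq:main} can fail conditionally on $\theta$ and also conditionally on
$H_\epsilon$. Theorem~\ref{thm:fixed} in Appendix~\ref{app:fixed} shows that for
fixed $\theta$ the exponent survives with a different prefactor.

\subsection{An arm that is never selected}
\label{sec:unpulled}

Let $\sigma=1$ and draw $\theta$ from the prior. Since $H_\epsilon\leq2$ and
$\kappa>\delta^{-2}$, the constant $\beta^2=1/(8\delta^2)$ satisfies
\eqref{eq:beta} for every $\theta$. An error occurs whenever $\theta_1<-1$,
$\theta_2>0$ and $y_1>0$, and this event has a positive probability that does
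not depend on $\delta$. But $4e^{-\beta^2/2}\to0$ as $\delta\to0$, so
\eqref{eq:pulled} cannot be dropped. Raising $\beta$ to the value that gives
equality in \eqref{eq:beta} leaves the recommendation unchanged, and so does
forcing a pull of arm $2$ in round $2$.

\section{Conclusion}

The BayesGap bound follows, with its original constants, from an interval
containment, an application of Cauchy--Schwarz and a sum over the arms. The
containment uses nothing about the Gaussian model, so it also shortens the
analysis of UGapE for a single best arm. Like the original theorem, our results
concern a $\beta$ that stays the same throughout the run. They do not cover the
adaptive estimate of $H_\epsilon$ used in the experiments of \citet{hoffman}.

{\small
\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.

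\bibitem[Azizi et~al.(2022)]{azizi}
M.~J. Azizi, B.~Kveton, and M.~Ghavamzadeh.
Fixed-budget best-arm identification in structured bandits.
In \emph{IJCAI}, 2022. arXiv:2106.04763.

\bibitem[Gabillon et~al.(2012)]{gabillon}
V.~Gabillon, M.~Ghavamzadeh, and A.~Lazaric.
Best arm identification: A unified approach to fixed budget and fixed
confidence. In \emph{NIPS}, 2012.

\bibitem[Hoffman et~al.(2013)]{hoffman}
M.~W. Hoffman, B.~Shahriari, and N.~de~Freitas.
Exploiting correlation and budget constraints in Bayesian multi-armed bandit
optimization. arXiv:1303.6746, 2013.

\bibitem[Huang et~al.(2017)]{huang}
R.~Huang, M.~M. Ajallooeian, C.~Szepesv\'ari, and M.~M\"uller.
Structured best arm identification with fixed confidence.
arXiv:1706.05198, 2017.

\bibitem[Jonsson et~al.(2020)]{jonsson}
A.~Jonsson, E.~Kaufmann, P.~M\'enard, O.~Darwiche Domingues, E.~Leurent, and
M.~Valko. Planning in Markov decision processes with gap-dependent sample
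complexity. arXiv:2006.05879, 2020.

\bibitem[Kalyanakrishnan et~al.(2012)]{kalyanakrishnan}
S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone.
PAC subset selection in stochastic multi-armed bandits. In \emph{ICML}, 2012.

\bibitem[Kaufmann and Koolen(2017)]{kaufmann}
E.~Kaufmann and W.~M. Koolen.
Monte-Carlo tree search by best arm identification. arXiv:1706.02986, 2017.

\bibitem[Neiswanger and Ramdas(2020)]{neiswanger}
W.~Neiswanger and A.~Ramdas.
Uncertainty quantification using martingales for misspecified Gaussian
processes. arXiv:2006.07368, 2020.

\bibitem[Nguyen et~al.(2025)]{nguyen}
N.~Nguyen, I.~Aouali, A.~Gy\"orgy, and C.~Vernade.
Prior-dependent allocations for Bayesian fixed-budget best-arm identification in
structured bandits. In \emph{AISTATS}, 2025. arXiv:2402.05878.

\bibitem[R\'eda et~al.(2021)]{reda}
C.~R\'eda, E.~Kaufmann, and A.~Delahaye-Duriez.
Top-$m$ identification for linear bandits. In \emph{AISTATS}, 2021.
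arXiv:2103.10070.

\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental
design. In \emph{ICML}, 2010.

\bibitem[Xu et~al.(2017)]{xu}
L.~Xu, J.~Honda, and M.~Sugiyama.
Fully adaptive algorithm for pure exploration in linear bandits.
arXiv:1710.05552, 2017.

\end{thebibliography}
}

\appendix

\section{Theorem~\ref{thm:fixed}}
\label{app:fixed}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It supplies a
valid substitute for the frequentist reading refuted in
Section~\ref{sec:fixed}. The coverage argument is the method of mixtures
\citep{abbasi}, in the prior--posterior form used by \citet{neiswanger}. We need
Ville's inequality: a nonnegative martingale that starts at $1$ ever exceeds
$c>0$ with probability at most $1/c$.

\begin{theorem}
\label{thm:fixed}
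Fix $\theta\in\R^d$ and any $\beta>0$, which may depend on $\theta$. With
probability taken over the noise alone,
\[
  \Pr(\C\cap\{R_{\Omega_T}>\epsilon\})\leq De^{-\beta^2/2},
  \quad\text{where}\quad
  D=e^{\|\theta\|^2/(2\eta^2)}\Big(1+\frac{T}{d\sigma^2p_*}\Big)^{d/2}.
\]
\end{theorem}

\begin{proof}
Let $M_t$ be the density of $\Norm(0,\eta^2I)$ at $\theta$ divided by the
density of $\Norm(\hat\theta_t,\hat\Sigma_t)$ at $\theta$. By Bayes' formula,
$M_t$ is the average over $\theta'\sim\Norm(0,\eta^2I)$ of the likelihood ratio
of $\theta'$ to $\theta$ on the first $t-1$ rewards. It is therefore a
nonnegative martingale with $M_1=1$. Writing
$Q_t=(\theta-\hat\theta_t)^T\hat\Sigma_t^{-1}(\theta-\hat\theta_t)$, we have
\[
  M_t=\det(\eta^2\hat\Sigma_t^{-1})^{-1/2}\,
  e^{Q_t/2-\|\theta\|^2/(2\eta^2)}\geq e^{Q_t/2}/D.
\]
Here we applied the AM--GM inequality to the eigenvalues of
$\eta^2\hat\Sigma_t^{-1}$, whose sum is at most $d+T/(\sigma^2p_*)$. By
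Cauchy--Schwarz, $(\mu_k-\hat\mu_{kt})^2\leq\hat\sigma_{kt}^2Q_t$. So if $\E$
fails, then $Q_t>\beta^2$ and $M_t>e^{\beta^2/2}/D$ for some $t\leq T$. Ville's
inequality and Theorem~\ref{thm:main}(a) finish the proof.
\end{proof}

\section{Lemmas}
\label{app:lemmas}

The first lemma concerns a single round, so we drop $t$ from the notation. Note
that $B=U_j-L_J$ by the definition of $j$.

\begin{lemma}
\label{lem:window}
Suppose that $L_i\leq\mu_i\leq U_i$ for every arm $i$, and let
$s=\max(s_J,s_j)$ be the diameter of the pulled arm. Then $B\leq s$, and
$\Delta_k\leq2s-B$ for both $k\in\{J,j\}$.
\end{lemma}

\begin{proof}
The largest of all the upper bounds is attained by some $m\in\{J,j\}$, and so
\[
  B\leq B_m\leq U_m-L_m\leq s.
\]
Now consider
\[
  W=[\,U_j-s,\ L_J+s\,],
\]
which has length $2s-B$. Each of $U_J-L_J$, $U_j-L_j$ and $U_j-L_J$ is at most
$s$, so $W$ contains both $[L_J,U_J]$ and $[L_j,U_j]$. Thus $W$ contains $\mu_J$
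and $\mu_j$, and since it contains $U_m$, no mean lies above it. For
$k\in\{J,j\}$, the number $\max_{i\neq k}\mu_i$ is at least the mean of the
other candidate, so it lies in $W$ along with $\mu_k$. Their distance $\Delta_k$
is at most the length of $W$.
\end{proof}

\begin{lemma}
\label{lem:tail}
If $Z$ is standard normal and $\beta\geq0$, then
$\Pr(|Z|>\beta)\leq e^{-\beta^2/2}$.
\end{lemma}

\begin{proof}
Let $Z'$ be an independent copy of $Z$. In polar coordinates,
\[
  \Pr(|Z|>\beta)\leq\Pr(Z^2+Z'^2>\beta^2)
  =\int_\beta^\infty re^{-r^2/2}\,dr=e^{-\beta^2/2}.\qedhere
\]
\end{proof}

\end{document}
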